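# Bootstrap Inference of Iterated Matching Estimators for Long-Run Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsu and Rai (2017) showed that a wild bootstrap which holds the matching weights fixed is valid for one-period treatment effects. This article develops the distribution theory and the bootstrap for the effect of a permanent treatment over an unbounded horizon, estimated by repeated matching. The weights then depend on the errors that they multiply. We assume an i.i.d. sample of one-period transitions, smooth and uniformly ergodic Markov dynamics on a compact convex set, overlap, and a rate condition on the bias correction. For every fixed number of matches $M\ge2$, the estimator is $\sqrt N$-asymptotically normal with an explicit variance, and the wild bootstrap is consistent. This holds uniformly in the discount factor, including the undiscounted long-run average. For $M=1$, the error of the long-run estimator has order $N^{-1/4}$, and its limit is an explicit normal mixture with infinite variance. The same bootstrap interval nevertheless has asymptotically exact coverage.

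## 1. Introduction

The theory of matching with a fixed number of matches concerns a treatment that is given once. Abadie and Imbens (2006, 2011) derived the limit distribution and a bias correction, and Abadie and Imbens (2008) showed that the naive bootstrap fails. Otsu and Rai (2017) restored bootstrap inference by perturbing residuals while fixing the number of times each unit serves as a match. Later work gives the limiting variance in any dimension (Chen and Han, 2024), approximation rates (Shi et al., 2024), and results for a diverging number of matches (Lin, Ding and Han, 2023; Lin and Han, 2024). In this setting the weights are constants and the errors are independent once treatments and covariates are given.

Many programs, however, continue indefinitely and change the covariates that drive later outcomes. Matching suggests a direct way to evaluate them. Match a unit to treated units, move it to their next-period covariates, match again, and continue. Versions of this idea appear in Lall and Sharma (1996), Ormoneit and Sen (2002), Lechner (2004) and Fonteneau et al. (2010). The closest analysis is Giegrich, Oomen and Reisinger (2023), who prove consistency for episodic data with a finite horizon and a diverging number of matches. Existing inference for such effects takes other routes, for example an estimated density ratio (Kallus and Uehara, 2022; Tran, Bibaut and Kallus, 2024) or a bootstrap in a linear or finite-state model (Hao et al., 2021; Wang et al., 2026).

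This paper gives the limit distribution of the iterated matching estimator, and proves that the wild bootstrap interval is valid, for every fixed number of matches $M$ and every discount factor $\beta\in[0,1]$. The data are i.i.d. transitions of a uniformly ergodic Markov model, and the smoothness, overlap and bias correction conditions are stated in Section 2. There are two regimes.

- If $M\ge2$ or $\beta<1$, the estimator is $\sqrt N$-asymptotically normal. The horizon enters the cost of matching through a geometric series in $\beta^2/M$, so this cost stays bounded when $M\ge2$.
- If $M=\beta=1$, the error has order $N^{-1/4}$ and is not asymptotically normal. The bootstrap then fails to estimate its distribution, but the interval is still asymptotically exact.

The main difficulty is that the weights form the stationary distribution, or the PageRank vector, of a random directed graph whose edges depend on the errors. Conditioning on the graph destroys the zero mean of the errors. In the first regime, we show that the feedback affects the variance only through short directed cycles, which are negligible. In the second, the estimator is an average over cycles, and we show that their geometry is asymptotically independent of the accumulated errors.

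We borrow the device of generating a graph along with random walks on it from Bordenave, Caputo and Salez (2018). That paper, Addario-Berry, Balle and Perarnau (2020), and Chen, Litvak and Olvera-Cravioto (2014) study mixing or the size of individual weights in related graphs. Inference requires the fluctuations of a weighted sum, which we derive here. The case of one match builds on the random mapping asymptotics of Aldous and Pitman (1994) and Camarri and Pitman (2000).

Section 2 defines the estimator. Section 3 presents the bootstrap and treats the first regime, and Section 4 treats the second. Section 5 concludes. Proofs are collected in Appendix A.

## 2. Setup

For $i=1,\dots,N$ we observe covariates $X_i$, a treatment $W_i\in\{0,1\}$, an outcome $Y_i$, and next-period covariates $X_i^+$. Let $\mathbf Z$ denote the sample. Let $f$ be the density of $X$, and put
$$f_w(x)=f(x)\Pr\{W=w|X=x\},\qquad \mu_w(x)=E[Y|W=w,X=x].$$
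Let $p_w(y|x)$ be the density of $X^+$ given $(W,X)=(w,x)$, with $t$-step density $p_w^{(t)}$. Write $P_wg(x)=\int g(y)p_w(y|x)dy$ and $fP_w(y)=\int f(x)p_w(y|x)dx$.

**Assumption M.** For $w=0,1$:

(i) $\{Y_i,W_i,X_i,X_i^+\}_{i=1}^N$ is i.i.d.

(ii) $X$ and $X^+$ lie in a compact convex set $\mathbb X\subset\mathbb R^k$ with nonempty interior, on which $f_w$ is continuous and positive.

(iii) $p_w(y|x)$ is continuous on $\mathbb X^2$ and Lipschitz in $x$ uniformly in $y$. For some density $\rho_w^\infty$, $\sup_x\int|p_w^{(t)}(y|x)-\rho_w^\infty(y)|dy\to0$ as $t\to\infty$.

(iv) $\mu_w$ is Lipschitz and $E[Y^4|W,X,X^+]$ is bounded. For each $\beta\in[0,1]$, the variance function $\sigma_w^2$ defined below is continuous and positive.

The convergence in (iii) is uniform ergodicity. It holds, for example, if some $p_w^{(t)}$ is positive on $\mathbb X^2$.

For $\beta<1$ let $\rho_w=(1-\beta)\sum_{t\ge0}\beta^tfP_w^t$, and for $\beta=1$ let $\rho_w=\rho_w^\infty$. The parameter of interest is
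$$\tau=\int\mu_1\rho_1-\int\mu_0\rho_0 .$$
Suppose that treatment is unconfounded given $X$ and that the same Markov law governs every period. Then $\tau$ is the effect of always treating rather than never treating on the discounted average outcome (see Tran, Bibaut and Kallus, 2024). It is the usual average treatment effect at $\beta=0$ and the steady-state effect at $\beta=1$.

The role of the regression function is played by the value function
$$h_w=\sum_{t\ge0}\beta^t(P_w^t\mu_w-\theta_w),\qquad \theta_w=\int\mu_w\rho_w^\infty .$$
Let $|g|_L$ be the Lipschitz constant of $g$, and let $\operatorname{osc}g=\sup g-\inf g$. Assumption M (iii) gives $\operatorname{osc}(P_w^tg)\le Ce^{-ct}\operatorname{osc}g$ and $|P_wg|_L\le C\operatorname{osc}g$. Hence $h_w$ is bounded and Lipschitz uniformly in $\beta$, and it is continuous in $\beta$ in the supremum norm. It satisfies
$$h_w=\mu_w-\theta_w+\beta P_wh_w,\qquad \int\mu_w\rho_w=\theta_w+(1-\beta)E[h_w(X)].\tag{1}$$
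Define
$$e_i=Y_i+\beta h_{W_i}(X_i^+)-h_{W_i}(X_i)-\theta_{W_i},$$
$$\xi_i=(1-\beta)\{h_1(X_i)-h_0(X_i)-E[h_1(X)-h_0(X)]\}.$$
Then $E[e_i|W_i,X_i]=0$. Set $\sigma_w^2(x)=E[e_i^2|W_i=w,X_i=x]$.

We now define the estimator. Let $\mathcal D_w=\{i:W_i=w\}$, and let $\mathcal J_w(y)$ consist of the $M$ units $j\in\mathcal D_w$ with $X_j$ nearest to $y$. Ties are broken by index, and we ignore the exponentially rare event that an arm has fewer than $M$ units. For $j\in\mathcal D_w$, let $K_M(j)$ be the number of $i\notin\mathcal D_w$ with $j\in\mathcal J_w(X_i)$. On each arm, define a probability vector and a stochastic matrix by
$$\nu_j=\frac{1+K_M(j)/M}{N},\qquad A_{ij}=\frac{\mathbb I\{j\in\mathcal J_w(X_i^+)\}}{M},\qquad i,j\in\mathcal D_w .$$
Thus $\nu$ contains the Abadie–Imbens weights, and $A$ performs one more round of matching. The iterated weights are $\pi=(1-\beta)\sum_{t\ge0}\beta^t\nu A^t$ for $\beta<1$. For $\beta=1$ we take the limit as $\beta\uparrow1$, which exists for every stochastic matrix. In all cases
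$$\pi=(1-\beta)\nu+\beta\pi A.\tag{2}$$
The iterated matching estimator is
$$\hat\tau=\sum_{i=1}^N(2W_i-1)\pi_iY_i .$$

Its matching discrepancy for a function $g$ is
$$B_w(g)=\frac{1-\beta}{NM}\sum_{i\notin\mathcal D_w}\sum_{j\in\mathcal J_w(X_i)}\{g(X_j)-g(X_i)\}+\frac\beta M\sum_{i\in\mathcal D_w}\pi_i\sum_{j\in\mathcal J_w(X_i^+)}\{g(X_j)-g(X_i^+)\}.$$
Given estimators $\hat h_w$, the bias corrected estimator is
$$\tilde\tau=\hat\tau-B_1(\hat h_1)+B_0(\hat h_0).$$
At $\beta=0$ this is the estimator of Abadie and Imbens (2011).

**Assumption H.** For $w=0,1$, $\operatorname{osc}(\hat h_w-h_w)=o_p(1)$ and $|\hat h_w-h_w|_L=o_p(N^{-1/2+1/k})$.

This is the rate that Otsu and Rai (2017) require of the regression estimator. No sample splitting is needed.

One construction of $\hat h_w$ is as follows. Take estimators with $\int\hat p_w(y|x)dy=1$ and
$$|\hat\mu_w-\mu_w|_L+\sup_y|\hat p_w(y|\cdot)-p_w(y|\cdot)|_L=O_p(\delta_N),\qquad\delta_N\to0 .$$
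On Lipschitz functions modulo constants, $\|P_w^t\|\le Ce^{-ct}$ and $\|\hat P_w-P_w\|=O_p(\delta_N)$. By a Neumann series, $\hat h_w=(I-\beta\hat P_w)^{-1}\hat\mu_w$ then satisfies $|\hat h_w-h_w|_L=O_p(\delta_N)$ uniformly in $\beta$. The required rate is slower than $N^{-1/2}$, so standard smoothers attain it when $\mu_w$ and $p_w$ are smooth enough.

## 3. Wild Bootstrap

Multiplying (2) by the vector with entries $g(X_j)$ gives
$$B_w(g)=\sum_{i\in\mathcal D_w}\pi_i\{g(X_i)-\beta g(X_i^+)\}-\frac{1-\beta}N\sum_{i=1}^Ng(X_i).$$
Together with (1), this yields the linear form
$$\tilde\tau-\tau=\sum_{i=1}^N\eta_i+B_1(h_1-\hat h_1)-B_0(h_0-\hat h_0),\qquad \eta_i=(2W_i-1)\pi_ie_i+\frac{\xi_i}N.\tag{3}$$

Let $\hat e_i$ be $Y_i+\beta\hat h_{W_i}(X_i^+)-\hat h_{W_i}(X_i)$ minus its $\pi$-weighted mean over the arm of $i$. Let $\hat\xi_i$ be $(1-\beta)\{\hat h_1(X_i)-\hat h_0(X_i)\}$ minus its sample mean. Put
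$$\hat\eta_i=(2W_i-1)\pi_i\hat e_i+\frac{\hat\xi_i}N,\qquad \hat s^2=\sum_{i=1}^N\hat\eta_i^2,\qquad \tilde\tau^*=\tilde\tau+\sum_{i=1}^N\hat\eta_i\epsilon_i^* .$$
The multipliers $\epsilon_i^*$ are i.i.d., independent of $\mathbf Z$, and have a fixed law with mean zero and variance one. Let $q_\alpha^*$ be the $(1-\alpha)$-th quantile of $|\tilde\tau^*-\tilde\tau|$ given $\mathbf Z$, and let $CI=[\tilde\tau-q_\alpha^*,\tilde\tau+q_\alpha^*]$.

The limiting variance involves one geometric constant. Add the origin to a unit-rate Poisson process in $\mathbb R^k$. Let $MU$ be the volume of the set of locations that have the origin among their $M$ nearest points, and let $\kappa=\operatorname{Var}(U)$. In polar coordinates, $MU$ is an average over directions of Gamma$(M,1)$ variables. Hence $E[U]=1$ and $\kappa\le1/M$. For $k=1$ the two directions are independent, so $\kappa=1/(2M)$. Define
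$$\Gamma_w=\frac{\rho_w^2}{f_w}+\kappa\frac{\{\rho_w-(1-\beta)f_w\}^2}{f_w}+\frac{(1-\beta)^2f_{1-w}}M,$$
$$V_w=\sum_{s\ge0}\Big(\frac{\beta^2}M\Big)^s\int\Gamma_w\,P_w^s\sigma_w^2,\qquad V=E[\xi_i^2]+V_0+V_1.\tag{4}$$

**Theorem 1.** *Suppose Assumptions M and H hold, $M$ is fixed, and $\beta=\beta_N\to\beta_\infty\in[0,1]$. Suppose that $M\ge2$ or $\beta_\infty<1$. Let $\tau$ be evaluated at $\beta_N$ and $V$ at $\beta_\infty$.*

*(i) $\sqrt N(\tilde\tau-\tau)\xrightarrow{d}N(0,V)$ and $N\hat s^2\xrightarrow{p}V$. If $k=1$, then also $\sqrt N(\hat\tau-\tilde\tau)\xrightarrow{p}0$.*

*(ii) $\Pr\{\tau\in CI\}\to1-\alpha$, and*
$$\sup_t\big|\Pr\{\sqrt N(\tilde\tau^*-\tilde\tau)\le t|\mathbf Z\}-\Pr\{\sqrt N(\tilde\tau-\tau)\le t\}\big|\xrightarrow{p}0 .$$

For $M\ge2$ every convergent sequence $\beta_N$ is allowed. The conclusions are therefore uniform over $\beta\in[0,1]$ whenever Assumption H is.

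The $s$-th term of (4) comes from two units that reach the same match and then share their matches for $s$ more rounds. Keeping only $s=0$ and the first term of $\Gamma_w$ gives the variance of the doubly robust estimator that knows the density ratios $\rho_w/f_w$. This is the efficiency benchmark of Hahn (1998) and Kallus and Uehara (2022). The variance $V$ exceeds it by $O(1/M)$, uniformly in $\beta$.

For example, let $\beta=k=1$ and let each $\sigma_w^2$ be constant. The ratio of $V$ to the benchmark is then
$$\frac{2M+1}{2M-2},$$
which equals $2.5$, $1.5$ and $1.1$ for $M=2$, $4$ and $16$.

## 4. One Match

When $M=\beta=1$, the series (4) diverges. Each unit has a single successor, so every sequence of matches ends in a cycle and all the weight lies on cycles.

To describe the limit, let $U_1,U_2,\dots$ be Beta$(1,1/2)$ variables and let $G_1,G_2,\dots$ be standard normal, all independent. Put
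$$\Lambda=\sum_{l\ge1}\frac{Q_l^{3/2}}{|G_l|},\qquad Q_l=U_l\prod_{j<l}(1-U_j).$$
The sum is finite almost surely, since $E[\Lambda^{1/2}]\le E[|G_1|^{-1/2}]\sum_lE[Q_l^{3/4}]<\infty$. Define
$$\bar\sigma_w^2=\int\sigma_w^2\rho_w,\qquad \lambda_w=(1+\kappa)\int\frac{\rho_w^2}{f_w},\qquad S=\sum_{w=0,1}\bar\sigma_w^2\lambda_w^{1/2}\Lambda_w,$$
where $\Lambda_0$ and $\Lambda_1$ are independent copies of $\Lambda$.

**Theorem 2.** *Suppose Assumptions M and H hold and $M=\beta=1$.*

*(i) With $G$ standard normal and independent of $S$,*
$$\big(N^{1/4}(\tilde\tau-\tau),\ N^{1/2}\hat s^2\big)\xrightarrow{d}(S^{1/2}G,\ S).$$
*If $k\le3$, then also $N^{1/4}(\hat\tau-\tilde\tau)\xrightarrow{p}0$.*

*(ii) $\sup_t|\Pr\{(\tilde\tau^*-\tilde\tau)/\hat s\le t|\mathbf Z\}-\Phi(t)|\xrightarrow{p}0$, where $\Phi$ is the standard normal distribution function, and $\Pr\{\tau\in CI\}\to1-\alpha$.*

Since $E[1/|G_1|]=\infty$, the limit in (i) has infinite variance. The bootstrap does not reproduce this mixture. It reproduces the normal law with the realized variance, and that is enough for exact coverage. Using one match therefore preserves validity, but it lengthens the interval by a factor of order $N^{1/4}$.

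## 5. Conclusion

Under Assumptions M and H, the wild bootstrap interval for the iterated matching estimator is asymptotically exact for every fixed number of matches and every discount factor. Its length has order $N^{-1/2}$, except for the long-run effect with one match, where the order is $N^{-1/4}$. The results are asymptotic, and finite-sample performance is not examined here. The proofs use independence across transitions, so they do not cover transitions pooled from longer trajectories. The case $M=1$ with $\beta_N<1$ tending to one is also left open.

## Appendix A. Mathematical Appendix

We treat one arm $w$ at a time and drop its subscript, except on $f_w$ and $V_w$. Constants $C,c>0$ do not depend on $N$. We write $\tilde O(a)$ for a quantity bounded by $Ca(\log N)^C$. For a stochastic matrix $B$, let $\Delta(B)$ be the largest total variation distance between two rows. It is submultiplicative.

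Let $\mathcal G$ be generated by all $(W_i,X_i)$. Given $\mathcal G$, the pairs $(Y_i,X_i^+)$ are independent. Let $d(y)$ be the distance from $y$ to its $M$-th match, and put
$$a_j(y)=\frac{\mathbb I\{j\in\mathcal J(y)\}}M,\qquad v_j=\int_{\mathbb X}a_j,\qquad \bar A_{ij}=E[A_{ij}|\mathcal G]=\int a_j(y)p(y|X_i)dy\le Cv_j .$$
By Lemma 1 below, with probability tending to one,
$$\sup_yd(y)\le r_N=C\Big(\frac{\log N}N\Big)^{1/k},\qquad \max_{i,j}\{\nu_j,v_j,\bar A_{ij}\}\le b_N=\frac{C\log N}N,\qquad N\sum_jv_j^2\le C.\tag{5}$$
We work on this event, and write $E_{\mathcal G}$ and $\Pr_{\mathcal G}$ for conditioning on $\mathcal G$.

The units of $\mathcal D$ are called vertices. A path $\gamma=(\gamma_0,\dots,\gamma_t)$ has length $|\gamma|=t$ and weight $A(\gamma)=\prod_{s=1}^tA_{\gamma_{s-1}\gamma_s}$. It is *simple* if its vertices are distinct. Let $T=\lceil\log^3N\rceil$, let $\omega_t=(1-\beta)\beta^t$ for $t<T$, and let $\omega_T=\beta^T$. Define
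$$\pi^{(T)}=\sum_{t\le T}\omega_t\nu A^t,\qquad \pi_j^\circ=\sum_{\gamma}\omega_{|\gamma|}\nu_{\gamma_0}A(\gamma),$$
where the second sum runs over simple paths of length at most $T$ that end at $j$. Note that $\pi_j^\circ$ does not depend on $(Y_j,X_j^+)$.

A *walker* draws its length from $\omega$ and its first vertex from $\nu$, unless these are prescribed. It moves according to $A$ and dies if it revisits a vertex. Walkers are independent given the data. Thus $\pi_j^\circ$ is the probability, given the data, that a walker survives and ends at $j$.

### A.1. Proof of Theorem 1

The lemmas used here are proved in Section A.2.

*Step 1: reduction to simple paths.* Iterating (2) gives $\pi-\pi^{(T)}=\beta^T(\pi-\nu)A^T$, whose $\ell^1$ norm is at most $2\beta^T\Delta(A^T)$. This is $o_p(N^{-1})$, trivially if $\beta_\infty<1$ and by Lemma 6 if $M\ge2$. Lemma 3 (i) gives $E_{\mathcal G}\|\pi^{(T)}-\pi^\circ\|_1=\tilde O(N^{-1})$. Given $\mathcal G$ and all $X_i^+$, the weights are fixed and $|e_i|$ has bounded mean. Hence
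$$\sum_i|\pi_i-\pi_i^\circ|(1+|e_i|)=o_p(N^{-3/4}).\tag{6}$$

*Step 2: mean and variance.* Let $u_i$ be a function of $\mathcal G$ and $(Y_i,X_i^+)$ with $E_{\mathcal G}[u_i]=0$ and $E_{\mathcal G}[u_i^2|X_i^+]\le C$. We claim that
$$E_{\mathcal G}\sum_i\pi_i^\circ u_i=0,\qquad E_{\mathcal G}\Big(\sum_i\pi_i^\circ u_i\Big)^2=\sum_iE_{\mathcal G}[(\pi_i^\circ)^2]E_{\mathcal G}[u_i^2]+\tilde O(N^{-2}).\tag{7}$$
The mean and the diagonal terms follow from the conditional independence of $\pi_i^\circ$ and $u_i$. For the other terms, take simple paths $\gamma,\gamma'$ with ends $i\ne j$. If $i\notin\gamma'$, then $(Y_i,X_i^+)$ enters $A(\gamma)A(\gamma')u_iu_j$ only through $u_i$, so the expectation is zero. The same holds if $j\notin\gamma$. After conditioning on all $X_l^+$, the remaining pairs contribute at most $C$ times the probability in Lemma 3 (iii). This proves (7).

*Step 3: asymptotic normality.* Let $u_i$ be $e_i\mathbb I\{|e_i|\le\log N\}$ minus its mean given $\mathcal G$. Then $E_{\mathcal G}[(e_i-u_i)^2]\le C/\log^2N$. Also, $\sigma^2$ at $\beta_N$ converges uniformly to its value at $\beta_\infty$. By (7) and Lemma 5,
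$$\sqrt N\sum_i\pi_i^\circ(e_i-u_i)\xrightarrow{p}0,$$
and $F=\sqrt N\sum_i\pi_i^\circ u_i$ has conditional mean zero and conditional variance $V_w+o_p(1)$.

We bound the higher cumulants, in the spirit of Janson (1988). Write $F=\sqrt N\sum_\gamma F_\gamma$, where $F_\gamma=\omega_{|\gamma|}\nu_{\gamma_0}A(\gamma)u_{\gamma_{|\gamma|}}$. Each $F_\gamma$ depends only on the data at the vertices of $\gamma$. So the joint cumulant of $F_{\gamma^1},\dots,F_{\gamma^q}$ vanishes unless the paths are *connected*, meaning that they cannot be split into two groups with no common vertex. In any case it is bounded in absolute value by
$$C_q\sum_\Pi\prod_{B\in\Pi}E_{\mathcal G}\prod_{l\in B}|F_{\gamma^l}|,$$
where $\Pi$ runs over the partitions of $\{1,\dots,q\}$.

Fix $\Pi$ and sum over connected tuples. The result is at most $(2\log N)^q$ times the probability that $q$ walkers survive and are connected, when different blocks use independent copies of $A$. By Lemma 3 (ii), the $q$-th conditional cumulant of $F$ is $\tilde O(N^{q/2-(q-1)})$, which tends to zero for $q\ge3$. By the method of moments and (6), the law of $\sqrt N\sum_{i\in\mathcal D}\pi_ie_i$ given $\mathcal G$ converges in probability to $N(0,V_w)$.

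The two arms are independent given $\mathcal G$. The sum $N^{-1/2}\sum_i\xi_i$ is $\mathcal G$-measurable and obeys the ordinary central limit theorem. Conditioning characteristic functions on $\mathcal G$ gives $\sqrt N\sum_i\eta_i\xrightarrow{d}N(0,V)$.

*Step 4: bias.* We have
$$|B(g)|\le|g|_L\Big\{\frac1N\sum_{i\notin\mathcal D}d(X_i)+\sum_{i\in\mathcal D}\pi_id(X_i^+)\Big\}.\tag{8}$$
Since $\pi_i^\circ$ does not depend on $X_i^+$, we have $E_{\mathcal G}\sum_i\pi_i^\circ d(X_i^+)\le C\int d(y)dy$. By Lemma 1 (i), (5) and (6), the expression in braces is $O_p(N^{-1/k})$. Hence $B(h-\hat h)=o_p(N^{-1/2})$, and (3) gives the limit of $\tilde\tau$. If $k=1$, then also $B(\hat h)=o_p(N^{-1/2})$.

*Step 5: bootstrap.* The variable $Q=\sum_i(\pi_i^\circ)^2e_i^2$ is a sum of nonnegative terms, indexed by pairs of simple paths with a common end. Terms with disjoint vertex sets are independent given $\mathcal G$. So $\operatorname{Var}_{\mathcal G}(Q)$ is at most $C$ times the probability that four walkers survive and are connected, which is $\tilde O(N^{-3})$. The same bound holds for $E_{\mathcal G}\sum_i(\pi_i^\circ e_i)^4$. Lemma 5, (6), and (7) with $u_i=e_i\xi_i$ now give
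$$N\sum_{\mathcal D}\pi_i^2e_i^2\xrightarrow{p}V_w,\qquad N\sum_{\mathcal D}\pi_i^2=O_p(1),\qquad \sqrt N\max_{\mathcal D}\pi_i|e_i|\xrightarrow{p}0,\qquad\sum_{\mathcal D}\pi_ie_i\xi_i\xrightarrow{p}0 .$$
Thus $N\sum_i\eta_i^2\xrightarrow{p}V$ and $\sqrt N\max_i|\eta_i|\xrightarrow{p}0$. Moreover,
$$\max_{\mathcal D}|\hat e_i-e_i|\le2\operatorname{osc}(\hat h-h)+\Big|\sum_{\mathcal D}\pi_ie_i\Big|=o_p(1),\tag{9}$$
and $\max_i|\hat\xi_i-\xi_i|=o_p(1)$. Therefore $N\sum_i(\hat\eta_i-\eta_i)^2\xrightarrow{p}0$. It follows that $N\hat s^2\xrightarrow{p}V>0$ and $\max_i|\hat\eta_i|/\hat s\xrightarrow{p}0$.

By the Lindeberg theorem, the law of $(\tilde\tau^*-\tilde\tau)/\hat s$ given $\mathbf Z$ converges in probability to $N(0,1)$. Pólya's theorem and convergence of quantiles give (ii). ∎

### A.2. Lemmas

**Lemma 1.** *(i) The event (5) has probability tending to one. Both $\int d(y)dy$ and $N^{-1}\sum_{i\notin\mathcal D}d(X_i)$ are $O_p(N^{-1/k})$.*

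*(ii) For a constant $a$ and continuous functions $q$ and $g$,*
$$N\sum_{j\in\mathcal D}\{a\nu_j+q(X_j)v_j\}^2g(X_j)\xrightarrow{p}\int\Big\{\frac{(af+q)^2+\kappa(af_{1-w}+q)^2}{f_w}+\frac{a^2f_{1-w}}M\Big\}g .$$

*Proof.* (i) By convexity, a ball of radius $r\le\operatorname{diam}\mathbb X$ centered in $\mathbb X$ meets $\mathbb X$ in volume at least $cr^k$. So $\Pr\{d(y)>r\}\le Ce^{-cNr^k}$, and integration gives the two $O_p$ bounds. The function $d$ is 1-Lipschitz, so a union bound over an $N^{-1/k}$-net gives $\sup d\le r_N$. The support of $a_j$ then lies within $r_N$ of $X_j$. This bounds $v_j$ and, by the Chernoff inequality, $K_M(j)$. The last bound in (5) follows from (ii).

(ii) We use the local Poisson argument of Penrose and Yukich (2003); see also Chen and Han (2024). Condition on $(W_1,X_1)=(w,x)$. Suppose the support of $a_1$ reaches distance $r$ from $x$. Then some $y\in\mathbb X$ with $|y-x|=r$ has fewer than $M$ points of the arm at distance less than $r$. An $r/2$-net of such $y$ has bounded size, so this event has probability at most $Ce^{-cNr^k}$. Consequently $Nv_1$ and $K_M(1)$ have bounded moments of all orders. Up to a probability that vanishes as $R\to\infty$, they are determined by the sample within $RN^{-1/k}$ of $x$.

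For interior $x$, magnify the sample around $x$ by $\{Nf_w(x)\}^{1/k}$. On bounded sets, the two arms converge in total variation to independent Poisson processes with rates $1$ and $f_{1-w}(x)/f_w(x)$. Hence $(Nf_w(x)v_1,K_M(1))\xrightarrow{d}(U,K)$, where $K$ given $U$ is Poisson with mean $MUf_{1-w}(x)/f_w(x)$. The second moment of $a(1+K/M)+qU/f_w$, multiplied by $f_w$, is the expression in braces. This proves convergence of the mean. For two units at distinct locations the limits are independent, so the variance tends to zero. ∎

For $t\ge1$ put $q_t(y|i)=\sum_l(\bar A^{t-1})_{il}\,p(y|X_l)$, so that $(\bar A^t)_{ij}=\int a_j(y)q_t(y|i)dy$.

**Lemma 2.** *On the event (5), $\sup_{i,y}|q_t(y|i)-p^{(t)}(y|X_i)|\to0$ for each fixed $t$. There is a fixed $r$ such that, for large $N$, all rows of $\bar A^r$ dominate a common nonnegative vector of mass $1/2$. In particular, $\Delta(\bar A^t)\le Ce^{-ct}$.*

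*Proof.* We have $q_{t+1}(y|i)=\int\sum_la_l(z)p(y|X_l)\,q_t(z|i)dz$ and $|\sum_la_l(z)p(y|X_l)-p(y|z)|\le Cr_N$. Induction gives the first claim.

Since $p$ is bounded, Assumption M (iii) implies that $p^{(t)}(y|x)$ converges to the continuous version of $\rho^\infty(y)$ uniformly in $(x,y)$. So for some $r$ and all large $N$,
$$q_r(y|i)\ge\max\{\rho^\infty(y)-1/(2\operatorname{vol}\mathbb X),\,0\}.$$
The right side has integral at least $1/2$. ∎

For the next lemmas, run a bounded number of walkers one after another, each for at most $T$ steps. Reveal a row of $A$ when a walker first leaves the corresponding vertex. A move is *fresh* if it is an initial draw from $\nu$ or uses a row not revealed before. A vertex is *seen* once it has been visited or belongs to the support of a revealed row. Prescribed starting vertices are seen from the outset. A *collision* is a fresh move to a vertex that was seen before that move.

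By (5), a fresh move lands on any given vertex with conditional probability at most $b_N$. There are $O(T)$ moves and $O(T)$ seen vertices. Thus, for fixed $m$,
$$\Pr\nolimits_{\mathcal G}\{\text{at least }m\text{ collisions}\}\le(CT^2b_N)^m=\tilde O(N^{-m}).\tag{10}$$
This also holds when groups of walkers use conditionally independent copies of $A$ and share one list of seen vertices.

**Lemma 3.** *The following bounds hold given $\mathcal G$.*

*(i) A walker, with a random or prescribed start, dies with probability $\tilde O(N^{-1})$.*

*(ii) The probability that $q$ walkers started from $\nu$ survive and are connected is $\tilde O(N^{-(q-1)})$. This remains true if groups of them use independent copies of $A$.*

*(iii) The probability that two walkers started from $\nu$ survive, end at different vertices, and each visit the end of the other is $\tilde O(N^{-2})$.*

*Proof.* (i) The fatal move is a collision.

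(ii) Connected paths can be ordered so that each meets the union of its predecessors. Fix one of the $q!$ orders and run the walkers in it. The first entry of a walker into that union is a fresh move, and hence a collision. Apply (10).

(iii) Let the first path $\gamma$ end at $i$. The second walker collides when it first enters $\gamma$, which happens no later than its arrival at $i$. Row $i$ has not been revealed. After leaving $i$, the walker must enter $\gamma$ again. Its first such move starts from $i$ or from a vertex outside $\gamma$, so it is a second collision. ∎

**Lemma 4.** *Let $R\subset\mathcal D$ have at most $T$ elements. Let $x_t^\zeta(j)=\sum\zeta_{\gamma_0}A(\gamma)$, summed over simple paths of length $t$ that avoid $R$ and end at $j$. Suppose that $\zeta=\zeta'=\nu$, or that $\zeta$ and $\zeta'$ are point masses at distinct vertices outside $R$. Then, uniformly over $t,t'\le T$ and $\mathcal G$-measurable $g$ with $|g_j|\le1$,*
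$$E_{\mathcal G}\sum_jg_jx_t^\zeta(j)x_{t'}^{\zeta'}(j)=\sum_{s=0}^{\min(t,t')}M^{-s}\sum_j(\zeta\bar A^{t-s})_j(\zeta'\bar A^{t'-s})_j(\bar A^sg)_j+\tilde O(N^{-2}).$$

*Proof.* The left side is a sum over pairs $(\gamma,\gamma')$ with a common end. Let $j$ be the first vertex of their longest common final segment, and let $s$ be the length of this segment. Call the pair *regular* if the paths have no common vertex outside it.

We first show that an irregular pair produces two collisions when $\gamma$ is run first. Let $z$ be the first vertex of $\gamma'$ on $\gamma$, so that $z\ne j$. The second walker collides at $z$, unless $z$ is its prescribed start, in which case the first walker collides there.

There is also a collision at $j$. The paths enter $j$ from different vertices; let $j^-$ be the one on $\gamma'$. If $j^-\notin\gamma$, the second walker collides at $j$. If $j^-\in\gamma$, then $j^-$ comes at least two steps before $j$ on $\gamma$. So $j$ was seen in row $j^-$ before the first walker moved to it, and that walker collides at $j$. By (10), irregular pairs contribute $\tilde O(N^{-2})$.

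In a regular pair, the $s$ edges of the common segment are used twice, and every other row is used at most once. The rows are independent and $A_{il}^2=A_{il}/M$. So the expected weight of the pair is $M^{-s}$ times the probability that three chains with kernel $\bar A$ trace the two initial segments and the common segment.

The main term in the lemma is the resulting sum without the requirement that the vertices be otherwise distinct and outside $R$. To bound the difference, list $R$ and the prescribed starts, and then generate the three segments in turn. In each added configuration, at least two random draws land on listed vertices: one because the initial segments have the same end, and one because of the violated requirement. As in (10), this has probability $\tilde O(N^{-2})$ for each $s\le T$. ∎

**Lemma 5.** *Under the conditions of Theorem 1, for continuous $g$ and with $\Gamma$ evaluated at $\beta_\infty$,*
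$$N\sum_jE_{\mathcal G}[(\pi_j^\circ)^2]g(X_j)\xrightarrow{p}\sum_{s\ge0}\Big(\frac{\beta_\infty^2}M\Big)^s\int\Gamma\,P^sg .$$

*Proof.* Define $\bar\pi$ like $\pi$, with $\bar A$ in place of $A$, and write $g_j=g(X_j)$. Then
$$\sum_{t=s}^T\omega_t\nu\bar A^{t-s}=\beta^s\{\bar\pi-\beta^{T-s}(\bar\pi-\nu)\bar A^{T-s}\}.$$
The ratio $\beta^2/M$ is eventually bounded away from one. So Lemmas 2 and 4 give
$$\sum_jE_{\mathcal G}[(\pi_j^\circ)^2]g_j=\sum_{s\ge0}\Big(\frac{\beta^2}M\Big)^s\sum_j\bar\pi_j^2(\bar A^sg)_j+\tilde O(N^{-2}).\tag{11}$$

For fixed $t$, Lemma 2, (5) and the uniform law of large numbers give, uniformly in $y$,
$$\sum_i(\nu\bar A^t)_i\,p(y|X_i)=\frac1N\sum_{i=1}^Np^{(t+1)}(y|X_i)+o(1)=fP^{t+1}(y)+o_p(1).$$
The first and last expressions both vary by at most $Ce^{-ct_0}$ over $t\ge t_0$. Their difference is therefore $o_p(1)$ uniformly in $t$ as well. Averaging over $t$ shows that $\sum_i\bar\pi_ip(\cdot|X_i)$ converges uniformly in probability to $\rho P$ at $\beta_\infty$. By (2) for $\bar A$,
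$$\bar\pi_j=(1-\beta)\nu_j+\beta v_j\{\rho P(X_j)+o_p(1)\}$$
uniformly in $j$. For fixed $s$, we also have $(\bar A^sg)_j=P^sg(X_j)+o(1)$ uniformly in $j$.

Apply Lemma 1 (ii) with $a=1-\beta_\infty$ and $q=\beta_\infty\rho P$. Then $af+q=\rho$ and $af_{1-w}+q=\rho-af_w$, so
$$N\sum_j\bar\pi_j^2(\bar A^sg)_j\xrightarrow{p}\int\Gamma P^sg .$$
These terms are all bounded by $\sup|g|\,N\sum_j\bar\pi_j^2=O_p(1)$, so we may sum over $s$ in (11). ∎

**Lemma 6.** *If $M\ge2$, there is $t_N=O(\log N)$ such that $\Delta(A^{t_N})\le1-1/(4M)$ with probability tending to one.*

*Proof.* We first treat most starting vertices. Let $\bar\pi^\infty$ be the stationary vector of $\bar A$, and let $H=\frac M{M-1}\|\bar\pi^\infty\|_2^2\le2b_N$. Take $t=2\lceil C_0\log N\rceil$ with $C_0$ large. Consider two walkers with distinct prescribed starts outside $R$ and a common length between $t/2$ and $t$. By Lemmas 2 and 4, they survive, avoid $R$ and end together with probability $H+\tilde O(N^{-2})$.

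Now start two walkers of length $t$ at the same vertex, and run them simultaneously until they separate. They stay together for $t/2$ steps with probability at most $M^{-t/2}\le N^{-2}$. A death occurs by the time of separation with probability $\tilde O(N^{-1})$, and then there is no contribution. Otherwise the preceding estimate applies, with $R$ equal to their common initial path, because only the rows in $R$ have been revealed. So they too survive and end together with probability $H+\tilde O(N^{-2})$.

Let $x^i$ be the vector in Lemma 4 for start $i$, length $t$ and $R=\emptyset$. We have shown that $E_{\mathcal G}\langle x^i,x^{i'}\rangle=H+\tilde O(N^{-2})$ for all $i,i'$, equal or not. Therefore
$$E_{\mathcal G}\|x^i-x^{i'}\|_1^2\le NE_{\mathcal G}\|x^i-x^{i'}\|_2^2=\tilde O(N^{-1}).$$
Fix $i'$, and call $i$ *good* if rows $i$ and $i'$ of $A^t$ are within $1/4$ in total variation. By the last display, Lemma 3 (i) and the Markov inequality, the expected number of vertices that are not good is $\tilde O(1)$. With probability tending to one, there are at most $N^{1/10}$ of them.

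Next we show that every vertex reaches the good set. Let $t_0=\lfloor\frac15\log_MN\rfloor$. From a vertex $i$, reveal the graph breadth first to depth $t_0+1$. This involves $O(N^{1/5})$ rows and vertices. The probability that two or more revealed rows contain a previously discovered vertex is $O((N^{2/5}b_N)^2)=o(N^{-1})$. So, with probability tending to one, there is at most one such row for every $i$.

In that case $i$ has a successor whose descendants form a full $M$-ary tree of depth $t_0$. Indeed, if the exceptional row is row $i$, choose any successor other than $i$. Otherwise choose a successor whose subtree does not contain the exceptional row. Both choices are possible because $M\ge2$.

Each of the $M^{t_0}$ leaves receives mass at least $M^{-t_0-1}$ from $i$, and at least half of the leaves are good. So every row of $A^{t_0+1}$ puts mass at least $1/(2M)$ on good vertices. The rows of $A^t$ at two good vertices are within $1/2$ in total variation. The lemma follows with $t_N=t_0+1+t$. ∎

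### A.3. Proof of Theorem 2

Let $J(i)$ be the single match of $X_i^+$. Let $\mathcal C_l$ be the cycles of the map $J$, with lengths $L_l$. Let $m_l$ be the $\nu$-mass of the vertices that lead to $\mathcal C_l$. Then $\pi_i=m_l/L_l$ for $i\in\mathcal C_l$, and $\pi_i=0$ off the cycles. For a weight vector $x$, put
$$\Psi(x)=N^{1/4}\Big(\sum_ix_ie_i,\ \Big(\sum_ix_i^2e_i^2\Big)^{1/2},\ \Big(\sum_ix_i^2\Big)^{1/2},\ \max_i|x_ie_i|\Big).$$
We show that, given $\mathcal G$ and in probability,
$$\Psi(\pi)\xrightarrow{d}(\lambda^{1/2}\Lambda)^{1/2}\,(\bar\sigma G,\ \bar\sigma,\ 1,\ 0).\tag{12}$$

By passing to subsequences and using a countable dense set of functions in Lemma 1 (ii), we may fix a sequence of designs that satisfies (5) and
$$N\sum_jv_j^2g(X_j)\to(1+\kappa)\int g/f_w\quad\text{for every continuous }g.\tag{13}$$
This convergence is uniform over bounded equicontinuous families of $g$. Steps 1–4 are conditional on these designs.

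*Step 1: bounds on cycles.* Draw $i_0$ from $\nu$ and set $i_{t+1}=J(i_t)$. Let $\vartheta$ be the time of the first repetition. Up to time $\vartheta$, this sequence has the law of a chain with kernel $\bar A$.

By Lemma 2, such a chain observed every $r$ steps can be generated so that each observation is, with probability $1/2$, an independent draw from one fixed law. A sample of $n$ independent draws from a law on at most $N$ points has no repetition with probability at most $e^{-n(n-1)/(2N)}$, the uniform law being extremal. So from any start, a repetition occurs within $C\sqrt N$ steps with probability at least $1/2$. The Markov property gives $E[\vartheta]\le C\sqrt N$.

Define
$$H_l=\frac1{L_l}\Big\{\Big|\sum_{i\in\mathcal C_l}e_i\Big|+\Big(\sum_{i\in\mathcal C_l}(1+e_i^2)\Big)^{1/2}\Big\}.$$
We claim that, for $\delta>0$,
$$E\sum_{l:L_l\le\delta\sqrt N}m_lH_l\le C\delta^{1/2}N^{-1/4},\qquad E\sum_{l:L_l>\delta\sqrt N}m_lH_l^2\le C\delta^{-2}N^{-1/2}.\tag{14}$$
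Both sums are expectations for the cycle reached from $i_0$. The errors $e_{i_t}$, $t<\vartheta$, are martingale differences with bounded conditional variances. Doob's inequality and $E[\vartheta]\le C\sqrt N$ therefore give the second bound.

For the first bound, consider the event that the cycle is entered at time $s$ and has length $\ell$. We condition backward in three stages.

- The last step must return to $i_s$. This has conditional probability at most $Cv_{i_s}$. By Assumption M (iv), the same bound holds when the step is weighted by its absolute error.
- Given the path up to $i_s$, the other $\ell-1$ errors contribute at most $C\ell^{-1/2}$ in mean to $H_l$.
- For $1\le s\le\vartheta$, the mean of $v_{i_s}$ given $i_0,\dots,i_{s-1}$ is at most $C\sum_jv_j^2\le C/N$. For $s=0$, we have $v_{i_0}\le b_N$.

Summing over $s$ gives at most $C\ell^{-1/2}(b_N+E[\vartheta]/N)\le C(\ell N)^{-1/2}$. Summing over $\ell\le\delta\sqrt N$ proves (14).

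*Step 2: finitely many starting points.* Draw $n$ independent vertices from $\nu$, and let $n_l$ of them lead to $\mathcal C_l$. Let $\pi^{n,\delta}$ equal $n_l/(nL_l)$ on each cycle with $L_l>\delta\sqrt N$, and zero elsewhere. Given the data, $(n_l)$ is multinomial with probabilities $(m_l)$. The last three coordinates of $\Psi$ are seminorms bounded by $N^{1/4}\{\sum_ix_i^2(1+e_i^2)\}^{1/2}$. So (14) yields
$$E|\Psi(\pi)-\Psi(\pi^{n,\delta})|\le C(\delta^{1/2}+\delta^{-1}n^{-1/2}).\tag{15}$$

*Step 3: the limit as $N\to\infty$.* Explore the graph as follows. Draw $i_1$ from $\nu$. At time $t$, reveal $(Y_{i_t},X_{i_t}^+)$. If $J(i_t)$ is new, let $i_{t+1}=J(i_t)$. If $J(i_t)=i_s$ with $s\le t$, record a *hit* at $(s,t)/\sqrt N$, and draw from $\nu$ until a new vertex $i_{t+1}$ appears. Let $\mathcal F_t$ be the history up to and including $i_{t+1}$.

Fix $R$ and consider $t\le R\sqrt N$. By (5), the expected number of hits is $O(\log N)$. With probability tending to one, none of the first $n$ starts in this period needs to be redrawn.

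We need two laws of large numbers. For continuous $g$ and $a\le R$,
$$\frac1{\sqrt N}\sum_{t\le a\sqrt N}g(X_{i_t})\xrightarrow{p}a\int g\rho,\qquad \frac1{\sqrt N}\sum_{t\le a\sqrt N}Nv_{i_t}g(X_{i_t})\xrightarrow{p}a(1+\kappa)\int\frac{g\rho}{f_w}.\tag{16}$$
For the first, the continuous function $u=\sum_{t\ge0}(P^tg-\int g\rho)$ satisfies
$$g(X_{i_t})-\int g\rho=\{u(X_{i_t}^+)-Pu(X_{i_t})\}+\{u(X_{i_t})-u(X_{i_t}^+)\}.$$
The first terms are bounded martingale differences. The second terms telescope up to $o_p(\sqrt N)$, because $|X_{i_{t+1}}-X_{i_t}^+|\le r_N$ except at hits.

For the second, the summand at $t+1$ equals $Nv_{J(i_t)}g(X_{J(i_t)})$ except at hits. Both variables are $O(\log N)$. By (13), the latter has conditional mean
$$(1+\kappa)\int\frac{g(y)p(y|X_{i_t})}{f_w(y)}dy+o(1)$$
given $\mathcal F_{t-1}$, uniformly in $t$. A martingale variance bound and the first limit give the second.

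Let $\phi$ be a step function on $[0,R]$, and let $\psi$ be continuous on $\{0\le s\le t\le R\}$. Let $D_t$ be $N^{-1/4}\phi(t/\sqrt N)e_{i_t}$, plus the value of $\psi$ at the hit if there is one at time $t$. A hit has conditional probability $\tilde O(N^{-1/2})$. Expanding the exponential and using Assumption M (iv),
$$E[e^{\mathrm iD_t}|\mathcal F_{t-1}]=1-\frac{\phi(t/\sqrt N)^2\sigma^2(X_{i_t})}{2\sqrt N}+\sum_{s\le t}\bar A_{i_ti_s}\{e^{\mathrm i\psi(s/\sqrt N,t/\sqrt N)}-1\}+\tilde O(N^{-3/4}).$$
Here $\bar A_{ij}=v_j\{p(X_j|X_i)+o(1)\}$ uniformly. The double sum over $s\le t$ is therefore, up to $o_p(1)$, an integral against the product of the two empirical measures in (16). Its limit has the constant
$$(1+\kappa)\iint\rho(x)p(y|x)\frac{\rho(y)}{f_w(y)}dxdy=\lambda .$$
Each conditional expectation is $1+\tilde O(N^{-1/2})$. Hence
$$\prod_{t\le R\sqrt N}E[e^{\mathrm iD_t}|\mathcal F_{t-1}]\xrightarrow{p}z=\exp\Big\{-\frac{\bar\sigma^2}2\int\phi^2+\lambda\iint_{s<t}(e^{\mathrm i\psi}-1)\Big\}.$$

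It follows that $E[e^{\mathrm i\sum_tD_t}]\to z$. This is the conditioning principle of Jakubowski (1986). To verify it, divide $e^{\mathrm i\sum_{s\le t}D_s}$ by the running product, and stop just before the modulus of the product falls below $|z|/2$. The result is a bounded martingale with mean one, and the probability of stopping tends to zero.

The partial sums of $N^{-1/4}e_{i_t}$ are tight by (16) and the martingale functional central limit theorem. Thus the partial sums and the hits converge jointly to a Brownian motion with variance $\bar\sigma^2$ and an *independent* Poisson process of rate $\lambda$ on $\{0<s<t\}$.

Order the Poisson points $(s_j,t_j)$ by $t_j$, and put $t_0=0$. The $j$-th start explores the segment $(t_{j-1},t_j]$. If $s_j>t_{j-1}$, it creates the cycle $[s_j,t_j]$. Otherwise it joins the cycle of the start whose segment contains $s_j$. This partitions the $n$ starts into blocks of sizes $n_l$, with cycle lengths $x_l$.

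The construction is almost surely continuous in the points, and the cycles occupy disjoint time intervals. By (16) and the fourth moment bound, the partial sums of $N^{-1/2}e_{i_t}^2$ converge to a line of slope $\bar\sigma^2$, and $N^{-1/4}\max_{t\le R\sqrt N}|e_{i_t}|\xrightarrow{p}0$. Letting $R\to\infty$, we obtain
$$\Psi(\pi^{n,\delta})\xrightarrow{d}\Lambda_{n,\delta}^{1/2}(\bar\sigma G,\bar\sigma,1,0),\qquad\Lambda_{n,\delta}=\sum_l\Big(\frac{n_l}n\Big)^2\frac{\mathbb I\{x_l>\delta\}}{x_l},\tag{17}$$
with $G$ independent of $\Lambda_{n,\delta}$.

*Step 4: the limit as $n\to\infty$.* The following calculation recovers the classical component structure of a random mapping (Aldous and Pitman, 1994). Lengths scale as $\lambda^{-1/2}$, so first take $\lambda=1$. The first $n$ points have joint density $e^{-t_n^2/2}$.

Let $y_1<\dots<y_{n_l}=z_l$ be the cumulative lengths of the segments in block $l$. The first segment contains the cycle, so $x_l<y_1$. The $(j+1)$-th segment attaches to a set of length $y_j$. Integrating $y_1\cdots y_{n_l-1}$ shows that the partition and the pairs $(z_l,x_l)$ have joint density
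$$e^{-(\sum_lz_l)^2/2}\prod_l\frac{\{(z_l^2-x_l^2)/2\}^{n_l-1}}{(n_l-1)!},\qquad0<x_l<z_l .$$
Given the partition, the following variables are therefore independent:

- $t_n^2=(\sum_lz_l)^2$, which is $\chi^2_{2n}$;
- the vector $(z_l/t_n)$, which is Dirichlet with parameters $(2n_l)$;
- the ratios $x_l^2/z_l^2$, which are Beta$(1/2,n_l)$.

Integrating them out and using the duplication formula for the gamma function, the probability of the partition is proportional to $\prod_l\{(n_l-1)!/2\}$. This is the Ewens law with parameter $1/2$. Its block frequencies, in order of appearance, converge jointly to $(Q_l)$ (Pitman, 2006, Theorem 3.2).

It follows that $z_l/\sqrt{2n}$ converges to $Q_l$ and $2n_lx_l^2/z_l^2$ converges to $G_l^2$, jointly in distribution. Thus $x_l\xrightarrow{d}Q_l^{1/2}|G_l|$, jointly with the frequencies. The blocks $l>l_0$ contribute at most $\delta^{-1}\sum_{l>l_0}n_l/n$ to $\Lambda_{n,\delta}$, and $\sum_lQ_l=1$. Restoring $\lambda$, we conclude that $\Lambda_{n,\delta}\xrightarrow{d}\lambda^{1/2}\Lambda$ as $n\to\infty$ and then $\delta\to0$. Together with (15) and (17), this proves (12).

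*Step 5: conclusion.* At $\beta=1$ we have $\xi_i=\hat\xi_i=0$. By (5) and (8), $|B(g)|\le r_N|g|_L$. So $B(h-\hat h)=o_p(N^{-1/4})$, and also $B(\hat h)=o_p(N^{-1/4})$ when $k\le3$. By (9) and the third coordinate of (12), replacing $e_i$ with $\hat e_i$ changes the vector $(\pi_ie_i)$ by $o_p(N^{-1/4})$ in Euclidean norm.

The arms are independent given $\mathcal G$, so (3) and (12) give (i). Since $S>0$ almost surely, $(\tilde\tau-\tau)/\hat s\xrightarrow{d}N(0,1)$ and $\max_i|\hat\eta_i|/\hat s\xrightarrow{p}0$. The Lindeberg theorem given $\mathbf Z$ yields the first claim in (ii). It also shows that $q_\alpha^*/\hat s\xrightarrow{p}\Phi^{-1}(1-\alpha/2)$, and the coverage claim follows. ∎
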